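# Sample Complexity of Simultaneous Accuracy for Opinion Formation in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an agency distributes data to a community whose members fit linear models and then adjust them toward their neighbors'. Liu et al. (2025) determined how many samples give each member a small *expected* error at equilibrium. How many ensure that, with probability $1-\delta$, *nobody* has a large error? For isolated learners this upgrade costs a logarithmic factor. We show that on a network it can cost a polynomial factor, whatever estimators the members use.

We keep their model, with finite-variance noise and an unrestricted $k$-dimensional parameter. We take $\delta\le1/100$ and well-conditioned isotropic covariates with bounded coordinates. Our first result is a lower bound against all local learning rules, which we match within $O(\log(n/\delta))$ on every weighted $n$-agent network. For fixed dimension, constant uniform influence and small target error, it is tight up to constants on $d$-regular expanders with $\log^2(n/\delta)\ll d\le\sqrt n$. There the cost per agent scales as $1/d$, against $1/d^2$ for the expected error. Our second result determines the cost for least-squares agents up to constants on every network. It rests on a Kolmogorov-type maximal inequality for equilibrium opinions, with a constant independent of the network.

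## 1 Introduction

An information campaign is often judged by whether anyone is left badly misinformed. A bound on each person's expected error does not settle this, since in a large community a rare accident is likely to happen to someone. Robust statistics offers a familiar remedy: each person discards suspicious observations, and a logarithmic amount of extra data makes accidents negligible.

Liu et al. (2025) showed that social interaction can greatly reduce the data a community needs. They model opinions as regression parameters that evolve through the game of Friedkin and Johnsen (1990) and Bindel, Kleinberg and Oren (2015). On a $d$-regular expander, interaction saves a factor of about $d^2$, because the agents' independent errors cancel.

These two mechanisms conflict. Discarding outliers creates a bias, and biases need not cancel. Keeping an outlier endangers the agent who saw it, because she gives her own data more weight than anyone else does. We prove that no estimator escapes this conflict, and we quantify its cost on every network.

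### 1.1 Problem formulation

There are $n$ agents on a network $G$. The influence of $j$ on $i$ is $v_{ij}\ge0$, with $v_{ii}=0$. Influence need not be symmetric. *Uniform influence* means that $G$ is undirected and $v_{ij}=\alpha>0$ on every edge. We write $N(i)$ and $d_i$ for the neighborhood and degree of $i$.

Agent $j$ receives a set $S_j$ of $m_j\ge k$ samples $(x,y)$, where $x\sim D$ lies in $\mathbb R^k$ and $y=x^\top\theta^*+\eta$. All samples are independent. As in Liu et al., the law of the noise may depend on the agent and on $x$, subject only to
$$\mathbb E[\eta\mid x]=0,\qquad \operatorname{Var}[\eta\mid x]\le\sigma^2 .$$
An *instance* consists of a parameter $\theta^*\in\mathbb R^k$ and one such noise law for each agent.

Throughout, $D$ gives no mass to linear hyperplanes and $\mathbb E xx^\top=I$. The excess prediction error of $\theta$ is then $\|\theta-\theta^*\|^2$. This normalization is free for ordinary least squares (OLS). For other rules it means that the agents know $\mathbb E xx^\top$.

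A **local rule** computes an internal opinion $\bar\theta_j\in\mathbb R^k$ from $S_j$ and private randomness. It may be any measurable map, and may depend on $j$, the network, the allocation, $D$, $\sigma$, $\epsilon$ and $\delta$. The game of Section 2 turns internal opinions into equilibrium opinions
$$\theta_i^{eq}=\sum_j a_{ij}\bar\theta_j .$$
An allocation together with local rules is **$(\epsilon,\delta)$-reliable** if on every instance
$$\mathbb P\Big(\max_i\|\theta_i^{eq}-\theta^*\|^2>\epsilon\Big)\le\delta .$$

We compare three minimum values of $\sum_jm_j$:

- $TSC_\delta$ requires reliability and allows any local rules.
- $TSC_\delta^{OLS}$ requires reliability when all agents use OLS.
- $TSC$, the total sample complexity of Liu et al., uses OLS and requires only $\mathbb E\|\theta_i^{eq}-\theta^*\|^2\le\epsilon$ for each $i$.

### 1.2 Overview of results

Three network parameters appear, with minima taken over positive real vectors:
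$$Q=\min\Big\{\sum_jm_j:\ \sum_j\frac{a_{ij}^2}{m_j}\le1\ \ \forall i\Big\},$$
$$H=\min\Big\{\sum_jm_j:\ \sum_j\frac{a_{ij}a_{jj}}{m_j}\le1\ \ \forall i\Big\},\qquad \tau=\sum_ja_{jj}.$$
Theorem 4 of Liu et al. gives $TSC=\Theta(\sigma^2kQ/\epsilon+nk)$.

In this overview $\delta\le1/100$, and $D$ is well conditioned with bounded coordinates (Assumptions 1 and 2, with $\kappa$ constant). The uniform distribution on $[-\sqrt3,\sqrt3]^k$ is an example.

**A lower bound for all local rules.** On every network,
$$TSC_\delta=\Omega\Big(\frac{\sigma^2}{\epsilon}\big(kQ+\sqrt k\,H\big)+nk\Big).$$
An explicit rule attains this within a factor $O(\log(n/\delta))$ (Theorem 6). The logarithm is needed on some networks and not on others.

**Tight bounds for least squares.** On every network,
$$TSC_\delta^{OLS}=\Theta\Big(\frac{\sigma^2k\tau^2}{\epsilon\delta}+nk\Big).$$
For constant uniform influence, this is attained by allocating samples in proportion to $1/(1+d_j)$, above a floor of $O(k)$. Liu et al. proved that this allocation is sufficient for their objective. For reliable least squares it is optimal up to constants on every graph.

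**Impact of graph structure.** With constant uniform influence, *every* $d$-regular graph has $H=\Theta(n/d)$ (Theorem 7). In fixed dimension an expander is therefore no better than disjoint cliques of the same degree, up to the logarithm. The largest possible ratio $TSC_\delta/TSC$ is $1+\sqrt{n/k}$, again up to the logarithm (Corollary 10).

| Graph class | $TSC$ (Liu et al.) | $TSC_\delta^{OLS}$ | $TSC_\delta$ |
|---|---|---|---|
| Clique | $k$ | $k/\delta$ | $k$ |
| Star | $kn$ | $kn^2/\delta$ | $kn$ |
| Disjoint cliques of degree $d$ | $kn/d$ | $kn^2/(d^2\delta)$ | $kn/d$ |
| Hypercube of degree $d$ | $kn/d^2$ | $kn^2/(d^2\delta)$ | $kn/d^2+\sqrt k\,n/d$ |
| Expander of degree $d\le\sqrt n$ | $kn/d^2$ | $kn^2/(d^2\delta)$ | $kn/d^2+\sqrt k\,n/d$ |

*Table 1: Order of the coefficient of $\sigma^2/\epsilon$ for $\alpha=1$, omitting the additive $nk$. The last column gives lower bounds that are tight within $O(\log(n/\delta))$.*

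### 1.3 Related Work and Comparisons

**Accuracy of opinion formation.** The closest work is Liu et al. (2025), whose lower bounds concern the expected error of OLS agents. Ours allows all local rules and contains the additional term $\sqrt kH$, which can be polynomially larger than $kQ$. Work on the wisdom of crowds studies the variance or bias of estimates after social influence (Tian, Wang and Bullo 2023; Como, Fagnani and Proskurnikov 2025; Tian et al. 2026). It takes the initial estimates as given, whereas we optimize over them and control the largest realized error.

**Heavy tails.** Catoni (2012) used rare large observations to show that Chebyshev's inequality is essentially tight for the empirical mean. Our OLS lower bound adapts that construction. Devroye et al. (2016) study the deviations attainable by a single mean estimator. For isolated learners, confidence can be boosted at logarithmic cost (Nemirovsky and Yudin 1983; Hsu and Sabato 2016). We use their selection rule to obtain a pilot estimate. Truncating around a pilot is also standard (Karwa and Vadhan 2018).

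**Bias under averaging.** It is well known that local bias survives one-shot averaging (Zhang, Duchi and Wainwright 2013). Minsker (2019) merges local estimates robustly, which the opinion game does not permit.

Closest in spirit to our lower bound is the work of Kamath et al. (2023), who show that the bias of clipping is unavoidable for differentially private mean estimators. Like them, we average over the parameter to exclude hard-coded answers. Our rules satisfy no privacy, bias or moment condition, so every constraint has to be derived from reliability of the equilibrium. For this we combine the location functional of Huber (1964) with a matrix $\chi^2$ inequality of the kind used by Derumigny and Schmidt-Hieber (2023).

## 2 The Opinion Formation Game

Agent $i$ chooses $\theta_i$ to minimize $\|\theta_i-\bar\theta_i\|^2+\sum_jv_{ij}\|\theta_i-\theta_j\|^2$. Let $W_{ii}=1+\sum_jv_{ij}$ and $W_{ij}=-v_{ij}$ for $j\ne i$. The first-order conditions give the unique equilibrium, with $(a_{ij})=W^{-1}$.

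We use the standard random-walk description of this matrix. From $i$, the walk moves to $j$ with probability $v_{ij}/W_{ii}$ and halts with probability $1/W_{ii}$.

**Lemma 1 (Equilibrium weights).** *The entry $a_{ij}$ is the probability that the walk started at $i$ halts at $j$. In particular $\sum_ja_{ij}=1$, $0\le a_{ij}\le a_{jj}$ and $a_{jj}>0$.*

Thus an error $\xi_j$ in one internal opinion moves the most affected equilibrium opinion by exactly $a_{jj}\|\xi_j\|$. For independent errors, these effects add in squares, up to a constant.

**Theorem 2 (Maximal inequality).** *For every network and all independent centered random vectors $\xi_1,\dots,\xi_n\in\mathbb R^k$,*
$$\mathbb E\max_i\Big\|\sum_ja_{ij}\xi_j\Big\|^2\le2000\sum_ja_{jj}^2\,\mathbb E\|\xi_j\|^2 .$$

On a one-way path whose weights tend to infinity, $a_{ij}/a_{jj}$ tends to $\mathbf 1\{j\ge i\}$. Theorem 2 therefore contains the Kolmogorov–Doob $L^2$ inequality for partial sums, apart from its constant. The proof uses the classical chaining method, along small sets that the walk hits quickly. All proofs are in the appendix.

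## 3 Total Sample Complexity of Reliable Opinion Formation

Our upper bounds use the first assumption below, and our lower bounds use the second.

**Assumption 1 (conditioning).** *There is an integer $\kappa\ge1$ such that $\mathbb E(X^\top X)^{-1}\preceq(\kappa/m)I$ whenever $X$ has $m\ge\kappa k$ independent rows drawn from $D$.*

**Assumption 2 (bounded coordinates).** *Under $D$, $|x_l|\le2$ almost surely for every $l\in[k]$.*

Assumption 1 follows from the small-ball condition imposed by Liu et al. (Mourtada 2022, Corollary 4). It holds with an absolute $\kappa$ for the uniform distribution on $[-\sqrt3,\sqrt3]^k$ (Mourtada 2022, Section 3.3). Conditioning on $X$ shows that the OLS error $\xi$ from $m\ge\kappa k$ samples then satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq(\kappa\sigma^2/m)I.\tag{1}$$

### 3.1 Derivation of error bounds

Our main theorem constrains every reliable allocation.

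**Theorem 3 (Necessary conditions for arbitrary rules).** *Let Assumption 2 hold and $\delta\le1/100$. If an allocation is $(\epsilon,\delta)$-reliable for some local rules, then for every $i$,*
$$\sigma^2k\sum_j\frac{a_{ij}^2}{m_j}\le2^{11}\epsilon,\tag{2}$$
$$\sigma^2\sqrt k\sum_j\frac{a_{ij}a_{jj}}{m_j}\le2^{14}\epsilon.\tag{3}$$

The intuition for (3) is as follows. Reliability forbids agent $j$ to react to an outlier by much more than $R_j\approx\sqrt\epsilon/a_{jj}$. An adversary can then hide a shift of order $\sigma^2\sqrt k/(m_jR_j)$ in rare labels. The factor $\sqrt k$ arises because one outlier says little about which of $k$ directions was shifted. When all shifts have the same direction, they add up at equilibrium.

The two conditions are also sufficient, up to a logarithm.

**Theorem 4 (A matching rule).** *Let Assumption 1 hold, $\delta\in(0,1)$ and $B=\lceil8\ln(4n/\delta)\rceil$. Suppose that every $m_j\ge2\kappa kB$ and that, for every $i$,*
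$$\sigma^2\sum_j\frac{k\,a_{ij}^2+\sqrt k\,a_{ij}a_{jj}}{m_j}\le\frac{\epsilon}{324\,\kappa B}.$$
*Then the allocation is $(\epsilon,\delta)$-reliable under the following rule, where $R_j=8\sqrt\epsilon/(9a_{jj})$.*

1. *Agent $j$ runs OLS on each of $2B$ disjoint blocks of $\lfloor m_j/(2B)\rfloor$ samples. She divides the estimates into two groups of $B$.*
2. *Her pilot is the first estimate in the first group that lies within $R_j/2$ of more than half of that group.*
3. *She accepts the estimates of the second group that lie within $R_j$ of the pilot, and reports their average.*

*If there is no pilot or no accepted estimate, she reports $0$.*

For least squares, a single constraint on the self-weights decides reliability, up to constants.

**Theorem 5 (Least squares).** *Suppose all agents use OLS, and put $\rho=\sigma^2k\sum_ja_{jj}^2/m_j$.*

*(a) Under Assumption 1, the allocation is $(\epsilon,\delta)$-reliable if every $m_j\ge\kappa k$ and $\rho\le\epsilon\delta/(2000\kappa)$.*

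*(b) Under Assumption 2 and for $\delta\le1/100$, reliability implies $\rho\le8000\,\epsilon\delta$.*

### 3.2 Total sample complexity

**Theorem 6 (Bounds on $TSC_\delta$).** *Let Assumptions 1 and 2 hold and $\delta\le1/100$. Put*
$$\Psi=\frac{\sigma^2(kQ+\sqrt kH)}{\epsilon}+nk,\qquad\Psi'=\frac{\sigma^2k\tau^2}{\epsilon\delta}+nk.$$
*There are absolute constants $c,C>0$ such that, on every network,*
$$c\Psi\le TSC_\delta\le C\kappa\log(n/\delta)\,\Psi,\qquad c\Psi'\le TSC_\delta^{OLS}\le C\kappa\Psi'.$$
*The last bound is attained by $m_j=\kappa k+\lceil2000\kappa\sigma^2k\tau a_{jj}/(\epsilon\delta)\rceil$.*

By a union bound, the lower bound $c\Psi$ also applies to any scheme that promises each agent separately a failure probability of at most $1/(100n)$.

## 4 Network Effects on Total Sample Complexity

### 4.1 Uniform influence factors

**Theorem 7 (Degree bounds).** *Under uniform influence $\alpha$, we have $\frac1{1+\alpha d_j}\le a_{jj}\le\frac{1+\alpha}{1+\alpha d_j}$ and*
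$$\frac1n\Big(\sum_j\frac1{\sqrt{1+\alpha d_j}}\Big)^2\le H\le\tau\le\sum_j\frac{1+\alpha}{1+\alpha d_j}.$$

The bounds on $a_{jj}$ already appear in Liu et al., and the rightmost expression is their upper bound on $Q$. For constant $\alpha$, that expression exceeds $Q$ by a factor of order $d$ on expanders of degree $d\le\sqrt n$. By Theorem 7, it is the correct order of $H$ on every regular graph.

Call a $d$-regular graph a *$\gamma$-expander* if the second smallest eigenvalue of its unweighted Laplacian is at least $\gamma d$. In fixed dimension, these graphs attain our lower bound with no logarithmic loss.

**Theorem 8 (Tight separation on expanders).** *Fix $k,\alpha,\gamma,\kappa$. Let Assumptions 1 and 2 hold and $\delta\le1/100$. There is a constant $C_0$ such that on every $\gamma$-expander with $C_0\ln^2(n/\delta)\le d\le\sqrt n$, and for every $\epsilon\le\sigma^2/d^2$,*
$$TSC_\delta=\Theta\Big(\frac{\sigma^2n}{d\,\epsilon}\Big),\qquad\text{whereas}\qquad TSC=\Theta\Big(\frac{\sigma^2n}{d^2\epsilon}\Big).$$

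The other end of Theorem 6 is attained as well, by a standard testing argument.

**Lemma 9.** *On the edgeless graph with $k=1$, $\epsilon\le\sigma^2$ and $\delta\le1/100$, we have $TSC_\delta=\Omega(\Psi\log(n/\delta))$.*

### 4.2 General influence factors

No choice of weights, symmetric or not, produces a much larger separation than an expander does.

**Corollary 10 (Worst-case price of reliability).** *Let Assumptions 1 and 2 hold with constant $\kappa$, and let $\delta\le1/100$. On every network,*
$$TSC_\delta/TSC=O\big((1+\sqrt{n/k})\log(n/\delta)\big).$$
*For constant $\alpha,\gamma$ and $\epsilon\le\sigma^2/n$, the ratio is $\Omega(1+\sqrt{n/k})$ on $\gamma$-expanders of degree $\Theta(\sqrt n)$.*

## 5 Discussion and future work

The expected-error guarantee of Liu et al. cannot in general be upgraded to simultaneous accuracy at polylogarithmic cost. Under our assumptions, the extra cost is described up to one logarithm by a small change to their program: $k\,a_{ij}^2$ becomes $k\,a_{ij}^2+\sqrt k\,a_{ij}a_{jj}$.

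Our lower bound uses the full finite-variance noise class, an unrestricted parameter, and agents who share no randomness. It would be useful to know how it changes under higher moment bounds, a known bound on $\|\theta^*\|$, or a public random seed. A further question is to determine the logarithmic factor in Theorem 6 for each network.

## References

- Bindel, D.; Kleinberg, J.; Oren, S. 2015. How bad is forming your own opinion? *Games and Economic Behavior* 92.
- Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Como, G.; Fagnani, F.; Proskurnikov, A. 2025. Wisdom of crowds through myopic self-confidence adaptation. arXiv:2506.18195.
- Derumigny, A.; Schmidt-Hieber, J. 2023. On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Devroye, L.; Lerasle, M.; Lugosi, G.; Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Ann. Statist.* 44.
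- Friedkin, N.; Johnsen, E. 1990. Social influence and opinions. *J. Math. Sociology* 15.
- Hsu, D.; Sabato, S. 2016. Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Huber, P. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Kamath, G.; Mouzakis, A.; Regehr, M.; Singhal, V.; Steinke, T.; Ullman, J. 2023. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
- Karwa, V.; Vadhan, S. 2018. Finite sample differentially private confidence intervals. *ITCS*.
- Ledoux, M.; Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Liu, H.; Rajaraman, R.; Sundaram, R.; Vullikanti, A.; Wasim, O.; Xu, H. 2025. Sample complexity of linear regression models for opinion formation in networks. *AAAI*. arXiv:2311.02349.
- Minsker, S. 2019. Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Statist.* 13.
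- Mourtada, J. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50. arXiv:1912.10754.
- Nemirovsky, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Tian, Y.; Sheng, A.; Fontan, A.; Wang, L.; Johansson, K. H. 2026. Susceptibility optimization for wisdom of crowds: a social power reformulation and realization framework. arXiv:2611.03240.
- Tian, Y.; Wang, L.; Bullo, F. 2023. How social influence affects the wisdom of crowds in influence networks. *SIAM J. Control Optim.* 61. arXiv:2204.13610.

---

# Appendix

## A Additional details on preliminaries

We write $r=\sqrt\epsilon$, $\operatorname{Ball}(o,R)$ for a closed Euclidean ball, and $e_1,\dots,e_k$ for the standard basis. We use three classical inequalities.

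**Khintchine–Kahane.** For independent uniform signs $\varepsilon_j$ and fixed $z_j\in\mathbb R^k$,
$$\Big(\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|^8\Big)^{1/8}\le\sqrt7\,\Big(\sum_j\|z_j\|^2\Big)^{1/2}.$$

**Bernstein** (Pinelis 1994, Theorem 3.4). If $y_j\in\mathbb R^k$ are independent and centered, $\|y_j\|\le M$ and $\sum_j\mathbb E\|y_j\|^2\le V$, then
$$\mathbb P\Big(\Big\|\sum_jy_j\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).$$

**Lévy** (Ledoux and Talagrand 1991, Proposition 2.3). For independent symmetric vectors $y_j$ in a finite-dimensional normed space,
$$\mathbb P\big(\max_j\|y_j\|>t\big)\le2\,\mathbb P\Big(\Big\|\sum_jy_j\Big\|>t\Big).$$

Apply Lévy's inequality to $y_j=(a_{ij}\xi_j)_{i\in[n]}$, with the norm given by the largest Euclidean norm of a component. By Lemma 1, $\|y_j\|=a_{jj}\|\xi_j\|$. Independent events whose union has probability at most $2\beta$ have probabilities summing to at most $-\ln(1-2\beta)$. Hence, for independent symmetric $\xi_j$ and $\beta\le1/50$,
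$$\mathbb P\Big(\max_i\Big\|\sum_ja_{ij}\xi_j\Big\|>t\Big)\le\beta\quad\Longrightarrow\quad\sum_j\mathbb P\big(a_{jj}\|\xi_j\|>t\big)\le2.1\,\beta.\tag{4}$$

## B Missing proofs in Section 2

**Proof of Lemma 1.** Let $\Pi_{ij}=v_{ij}/W_{ii}$. Its row sums are less than one, so the walk halts almost surely. Also $a_{ij}=\sum_{s\ge0}(\Pi^s)_{ij}/W_{jj}$, which is the probability of halting at $j$. A walk that halts at $j$ must first visit $j$, so the strong Markov property gives $a_{ij}\le a_{jj}$. Finally, $a_{jj}\ge1/W_{jj}>0$. ∎

For $K\subseteq[n]$, let $h^K_{ij}$ be the probability that the walk from $i$ visits $j$ strictly before its first visit to $K$. Time zero counts as a visit, and a visit that never happens has time $\infty$.

**Lemma 11.** *For every probability vector $\mu$ on $[n]$ and every integer $t\ge1$, there is a set $K$ with $|K|\le4^t$ such that $\sum_j\mu_jh^K_{ij}\le2^{1-t}$ for all $i$.*

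*Proof.* Put $\varphi_K(i)=\sum_j\mu_jh^K_{ij}$. This is the expected $\mu$-mass of the set of agents visited before $K$.

Draw $J_1,\dots,J_{4^t}$ independently from $\mu$, and let $K=\{J_2,\dots,J_{4^t}\}$. For any trajectory, at most one index $s$ has $J_s$ visited strictly before all the other draws. Exchangeability gives $\mathbb E\varphi_K(i)\le4^{-t}$ for every $i$.

Fix $K$ with $\sum_i\mu_i\varphi_K(i)\le4^{-t}$. By Markov's inequality, the set $U=\{i:\varphi_K(i)>2^{-t}\}$ has $\mu(U)\le2^{-t}$.

Now start the walk anywhere. The agents it visits before it is first outside $U$ have mass at most $2^{-t}$. By the strong Markov property, those it visits from then on and before $K$ have expected mass at most $2^{-t}$. ∎

**Proof of Theorem 2.** First take $\xi_j=\varepsilon_jz_j$, with independent uniform signs and fixed vectors. By scaling we may assume that $\mu_j=a_{jj}^2\|z_j\|^2$ is a probability vector.

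Let $K_0=\emptyset$, and let $K_t$ be the union of the sets given by Lemma 11 for $1,\dots,t$. These sets are nested and $|K_{t+1}|\le2^{2t+3}$. Moreover $\sum_j\mu_jh^{K_t}_{ij}\le2^{1-t}$ for all $i$ and all $t\ge0$.

Let $a^t_{ij}$ be the probability that the walk from $i$ halts at $j$ without ever visiting $K_t$, and put $u_t(i)=\sum_ja^t_{ij}\xi_j$. We must bound $\max_i\|u_0(i)\|$. Since $a^t_{ij}\le h^{K_t}_{ij}a_{jj}$ and $h^{K_t}_{ij}\le1$,
$$\sum_j(a^t_{ij})^2\|z_j\|^2\le2^{1-t}.\tag{5}$$

Splitting trajectories at their first visit to $K_{t+1}$ gives
$$u_t(i)=u_{t+1}(i)+\sum_{w\in K_{t+1}}\mathbb P_i(\text{the first visit to }K_{t+1}\text{ is at }w)\,u_t(w).$$
Therefore
$$\max_i\|u_t(i)\|\le\max_i\|u_{t+1}(i)\|+\max_{w\in K_{t+1}}\|u_t(w)\|.$$
By (5) and Khintchine–Kahane, the last maximum has $L^8$ norm at most $|K_{t+1}|^{1/8}\sqrt7\,2^{(1-t)/2}$. Its $L^2$ norm obeys the same bound. By (5) again, $\mathbb E\max_i\|u_t(i)\|^2\le n2^{1-t}$, which tends to zero. Summing over $t$,
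$$\Big(\mathbb E\max_i\|u_0(i)\|^2\Big)^{1/2}\le\sqrt7\cdot2^{7/8}\sum_{t\ge0}2^{-t/4}<31 .$$

For general $\xi_j$, we may assume finite second moments. Let $\xi_j'$ be independent copies. By Jensen's inequality, replacing $\xi_j$ by $\xi_j-\xi_j'$ does not decrease the left side of the theorem. These differences have the same joint law as $\varepsilon_j(\xi_j-\xi_j')$. Conditioning on them and applying the case above gives the constant $2\cdot31^2<2000$. ∎

## C Missing proofs in Section 3

### C.1 Centers of arbitrary rules

The output of a local rule need not have an expectation, so we use Huber's location functional in its place.

Let $\psi_R$ be the Euclidean projection onto $\operatorname{Ball}(0,R)$. Call a law $\nu$ on $\mathbb R^k$ *$R$-concentrated* if $\nu(\operatorname{Ball}(o,R/8))\ge19/20$ for some point $o$. Put $g_\nu(t)=\mathbb E_{Z\sim\nu}\psi_R(Z-t)$.

**Lemma 12.** *If $\nu$ is $R$-concentrated around $o$, then $g_\nu$ has a unique zero $t(\nu)$, called the center of $\nu$, and $\|t(\nu)-o\|\le R/4$. If $\nu'$ is also $R$-concentrated and is within total variation distance $1/2$ of $\nu$, then*
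$$\|t(\nu')-t(\nu)\|\le2\,\|g_{\nu'}(t(\nu))\|.$$

*Proof.* Projection onto a convex set is monotone, so $\langle g_\nu(t)-g_\nu(t'),t'-t\rangle\ge0$ for all $t,t'$. If $t,t'\in\operatorname{Ball}(o,7R/8)$, then $\psi_R$ fixes both $Z-t$ and $Z-t'$ with probability at least $19/20$. For such points,
$$\langle g_\nu(t)-g_\nu(t'),t'-t\rangle\ge\tfrac{19}{20}\|t-t'\|^2.\tag{6}$$

We have $\|g_\nu(o)\|\le R/8+R/20<\frac{19}{20}\cdot\frac R4$. By (6), $\langle g_\nu(t),t-o\rangle<0$ on the sphere $\|t-o\|=R/4$. Since $g_\nu$ is continuous, Brouwer's theorem gives a zero $t$ inside that sphere.

For $t'\ne t$, the function $s\mapsto\langle g_\nu(t+s(t'-t)),t'-t\rangle$ is nonincreasing. By (6) it is negative for small $s>0$. Thus $t'$ is not a zero.

For the second claim, let $\nu'$ be concentrated around $o'$. The two balls of radius $R/8$ intersect, since otherwise the total variation distance would be at least $9/10$. Hence $\|t(\nu)-o'\|\le R/2$. Apply (6) to $\nu'$ at the two centers and use Cauchy–Schwarz. ∎

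**Lemma 13.** *Let $Z$ be a random vector whose law is $R$-concentrated under each of $\mathsf P_0,\dots,\mathsf P_k$, with centers $t_0,\dots,t_k$. Suppose that the functions $\Lambda_l=d\mathsf P_l/d\mathsf P_0-1$, $l\in[k]$, exist and vanish outside an event $\mathcal E$. Suppose also that $(\mathbb E_0\Lambda_l\Lambda_{l'})_{l,l'}\preceq\chi I$ with $\chi\le1$. Then*
$$\sum_{l=1}^k\|t_l-t_0\|^2\le4\chi\,\mathbb E_0\big[\|\psi_R(Z-t_0)\|^2\mathbf 1_{\mathcal E}\big].$$

*Proof.* The total variation distance between $\mathsf P_l$ and $\mathsf P_0$ is $\frac12\mathbb E_0|\Lambda_l|\le\frac12$. Since $\mathbb E_0\psi_R(Z-t_0)=0$, Lemma 12 gives
$$\|t_l-t_0\|\le2\,\big\|\mathbb E_0[\psi_R(Z-t_0)\mathbf 1_{\mathcal E}\Lambda_l]\big\|.$$
The bound on the Gram matrix implies $\sum_l(\mathbb E_0F\Lambda_l)^2\le\chi\,\mathbb E_0F^2$ for every scalar $F\in L^2(\mathsf P_0)$. Apply this to each coordinate of $\psi_R(Z-t_0)\mathbf 1_{\mathcal E}$. ∎

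The next lemma converts reliability into a bound on bias and variance.

**Lemma 14.** *Consider $(\epsilon,\delta)$-reliable rules with $\delta\le1/100$, and put $R_j=16r/a_{jj}$. On every instance, the law of $\bar\theta_j$ is $R_j$-concentrated. Let $t_j$ be its center and $V_j=\mathbb E\|\psi_{R_j}(\bar\theta_j-t_j)\|^2$. Then for every $i$,*
$$\Big\|\sum_ja_{ij}(t_j-\theta^*)\Big\|^2+\sum_ja_{ij}^2V_j\le256\,\epsilon.\tag{7}$$
*Moreover, $\|t_j-\theta^*\|$ is bounded uniformly over instances.*

*Proof.* Let $\bar\theta_j'$ be independent copies. Apply (4) to $\xi_j=\bar\theta_j-\bar\theta_j'$ with $t=2r$ and $\beta=1/50$. This gives
$$\sum_j\mathbb P\big(\|\bar\theta_j-\bar\theta_j'\|>R_j/8\big)\le1/20.$$
By Fubini's theorem there are points $o_j$ with $\sum_j\mathbb P(\|\bar\theta_j-o_j\|>R_j/8)\le1/20$. This proves concentration.

Put $Y_j=\psi_{R_j}(\bar\theta_j-t_j)$. These vectors are independent and centered, and $\|a_{ij}Y_j\|\le16r$. Since $\|t_j-o_j\|\le R_j/4$, with probability at least $19/20$ we have $Y_j=\bar\theta_j-t_j$ for all $j$.

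Fix $i$ and define
$$\beta_i=\sum_ja_{ij}(t_j-\theta^*),\qquad S=\sum_ja_{ij}Y_j,\qquad U=\|\beta_i+S\|^2 .$$
Reliability gives $\mathbb P(U>\epsilon)\le0.06$. Let $V=\mathbb E\|S\|^2$. Then $M=\mathbb EU=\|\beta_i\|^2+V$ is the left side of (7).

Suppose that $M>256\epsilon$. Expanding the fourth moment gives $\mathbb E\|S\|^4\le256\epsilon V+3V^2$, so $\operatorname{Var}\|S\|^2\le3M^2$. The standard deviation of $U$ is therefore at most
$$2\|\beta_i\|\sqrt V+\sqrt3M\le(1+\sqrt3)M,$$
and $\mathbb EU^2\le9M^2$. The Paley–Zygmund inequality now gives
$$\mathbb P(U>\epsilon)\ge\mathbb P(U>M/256)\ge(255/256)^2/9>0.1,$$
a contradiction. This proves (7).

Finally, $t_j-\theta^*=\sum_iW_{ji}\beta_i$ and $\|\beta_i\|\le16r$, which gives the uniform bound. ∎

### C.2 Proof of Theorem 3

We use the radii $R_j=16r/a_{jj}$ of Lemma 14. Note that $t_j$ and $V_j$ depend only on the law of agent $j$'s own data.

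Both steps use the following averaging device. Given finitely many vectors $w_s$, let $\vartheta=\sum_sU_sw_s$, where the $U_s$ are independent and uniform on $\{1,\dots,N\}$. For every bounded function $F$, telescoping gives
$$\mathbb EF(\vartheta\pm w_s)-\mathbb EF(\vartheta)\to0\qquad(N\to\infty).\tag{8}$$

**Step 1: proof of (2).** Give all agents $\mathcal N(0,\sigma^2)$ noise. Write $t_j(\theta)$ and $V_j(\theta)$ for the quantities of Lemma 14 when $\theta^*=\theta$.

Let $\mathsf P_0$ and $\mathsf P_l$ be the laws of agent $j$'s data and private randomness at the parameters $\theta$ and $\theta+be_l$. A Gaussian integral gives
$$\mathbb E_0\Lambda_l\Lambda_{l'}=\big(\mathbb E\,e^{b^2x_lx_{l'}/\sigma^2}\big)^{m_j}-1=\frac{m_jb^2}{\sigma^2}\mathbf 1\{l=l'\}+O(b^4)\qquad(b\to0),$$
and this does not depend on $\theta$. Fix $b>0$ so small that Lemma 13 applies to every $j$ with $\chi=2m_jb^2/\sigma^2$ and $\mathcal E$ the whole space. Then
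$$\sum_l\|t_j(\theta+be_l)-t_j(\theta)\|^2\le\frac{8m_jb^2}{\sigma^2}V_j(\theta).$$

The function $t_j(\theta)-\theta$ is bounded. Applying (8) with the vectors $be_l$ gives
$$\mathbb E[t_j(\vartheta+be_l)-t_j(\vartheta)]\to be_l.$$
By Jensen's inequality, $\liminf_N\mathbb EV_j(\vartheta)\ge\sigma^2k/(8m_j)$. Averaging (7) over $\theta^*=\vartheta$ proves (2).

**Step 2: proof of (3).** Define
$$b_j=\frac{\sigma^2\sqrt k\,a_{jj}}{256\,m_jr},\qquad p_j=\frac{4b_j^2}{\sigma^2},\qquad c_j=\frac{\sigma}{\sqrt{p_j}},\qquad q_j=m_jp_j .$$
By (2) with $i=j$,
$$q_j=\frac{\sigma^2ka_{jj}^2}{2^{14}m_j\epsilon}\le\frac18 .$$

For $\phi\in\mathbb R^k$, let agent $j$'s labels be $y=x^\top\phi+c_j\zeta$, where $\zeta\in\{-1,0,1\}$. Consider the following $k+1$ laws:
$$\mathsf P_{0,\phi}:\quad\mathbb P(\zeta=\pm1\mid x)=\frac{p_j}2,$$
$$\mathsf P_{l,\phi}:\quad\mathbb P(\zeta=\pm1\mid x)=\frac{p_j}2\Big(1\pm\frac{x_l}2\Big),\qquad l\in[k].$$
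They are well defined by Assumption 2. Under each of them, $\mathbb E[(c_j\zeta)^2\mid x]=\sigma^2$. The conditional mean of $c_j\zeta$ is $0$ under $\mathsf P_{0,\phi}$ and $b_jx_l$ under $\mathsf P_{l,\phi}$. So all these laws belong to the model. The true parameter is $\phi$ under $\mathsf P_{0,\phi}$ and $\phi+b_je_l$ under $\mathsf P_{l,\phi}$.

For $0\le l\le k$, write the center of $\bar\theta_j$ under $\mathsf P_{l,\phi}$ as $\phi+F_{j,l}(\phi)$. By Lemma 14, each $F_{j,l}$ is bounded.

*Each agent recovers at most half of the shift.* Fix $\phi$, so that $\zeta$ is a function of the sample. The one-sample likelihood ratio of $\mathsf P_{l,\phi}$ to $\mathsf P_{0,\phi}$ is $1+\zeta x_l/2$. Since $\mathbb Exx^\top=I$, the Gram matrix in Lemma 13 is
$$\big((1+p_j/4)^{m_j}-1\big)I\preceq q_jI .$$
All $\Lambda_l$ vanish unless some sample has $\zeta\ne0$, an event of probability at most $q_j$. Lemma 13 gives
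$$\sum_l\|F_{j,l}(\phi)-F_{j,0}(\phi)\|^2\le4q_j^2R_j^2.$$
By Cauchy–Schwarz, for every $\phi$,
$$\frac1k\sum_{l=1}^k\|F_{j,l}(\phi)-F_{j,0}(\phi)\|\le\frac{2q_jR_j}{\sqrt k}=\frac{b_j}2.\tag{9}$$

*The unrecovered shifts add up.* Fix $i$, $l$ and $\theta$, and consider two instances with true parameter $\theta$. In the first, every agent has her law $\mathsf P_{0,\theta}$. In the second, agent $j$ has her law $\mathsf P_{l,\theta-b_je_l}$. By (7),
$$\Big\|\sum_ja_{ij}F_{j,0}(\theta)\Big\|\le16r,\qquad\Big\|\sum_ja_{ij}\big(F_{j,l}(\theta-b_je_l)-b_je_l\big)\Big\|\le16r .$$
Average the two vectors over $\theta=\vartheta$, built from all the vectors $b_je_l$. By (8) and the triangle inequality,
$$\sum_ja_{ij}b_j\le32r+\sum_ja_{ij}\,\mathbb E\|F_{j,l}(\vartheta)-F_{j,0}(\vartheta)\|+o(1).$$
Now average over $l$, use (9), and let $N\to\infty$. We obtain $\sum_ja_{ij}b_j\le64r$, which is (3). ∎

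### C.3 Proof of Theorem 4

Each block has at least $\max\{\kappa k,\,m_j/(4B)\}$ samples. By (1), its error $\xi$ is centered with covariance at most $s_j^2I$, where $s_j^2=4\kappa B\sigma^2/m_j$. Put $u=r/9$, so that $R_j=8u/a_{jj}$. The hypothesis becomes
$$\sum_j\big(k\,a_{ij}^2+\sqrt k\,a_{ij}a_{jj}\big)s_j^2\le u^2\qquad\text{for all }i.\tag{10}$$

Taking $i=j$ gives $ks_j^2\le R_j^2/64$. Call a block *good* if $\|\xi\|\le R_j/4$. A block fails to be good with probability at most $16ks_j^2/R_j^2\le1/4$. By Hoeffding's inequality, more than half of the blocks in each of the $2n$ groups are good, except with probability $2ne^{-B/8}\le\delta/2$.

In that case each pilot exists and lies within $R_j/2$ of a good estimate. It is therefore within $3R_j/4$ of $\theta^*$, and every good estimate of the second group is accepted. So with probability at least $1-\delta/2$ the following event $\mathcal G$ occurs: every pilot is within $3R_j/4$ of $\theta^*$, and every agent accepts $N_j>B/2$ estimates.

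The event $\mathcal G$ is determined by the first groups and the sets of accepted indices. Condition on values of these for which $\mathcal G$ occurs. The accepted errors are then independent. Those of agent $j$ have the law of $\xi$ conditioned on a fixed ball $K_j$, with
$$\operatorname{Ball}(0,R_j/4)\subseteq K_j\subseteq\operatorname{Ball}(0,2R_j).$$

Let $\pi_j=\mathbb P(\xi\notin K_j)\le16ks_j^2/R_j^2\le1/4$. Since $\xi$ is centered, Cauchy–Schwarz in each direction gives
$$\big\|\mathbb E[\xi\mid\xi\in K_j]\big\|=\frac{\|\mathbb E[\xi\mathbf 1\{\xi\notin K_j\}]\|}{1-\pi_j}\le\frac43s_j\sqrt{\pi_j}\le\frac{\sqrt k\,a_{jj}s_j^2}{u}.$$
By (10), the conditional mean of $\theta_i^{eq}-\theta^*$ has norm at most $u$.

The deviation from this mean is a sum of independent centered terms, one for each accepted estimate. A term of agent $j$ has norm at most $4a_{ij}R_j/N_j\le64u/B$. The second moments sum to at most
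$$\sum_j\frac{a_{ij}^2}{N_j}\cdot\frac43ks_j^2\le\frac{3u^2}{B}.$$
By Bernstein's inequality, the deviation exceeds $8u$ with probability at most $2e^{-B/8}\le\delta/(2n)$. A union bound over $i$ shows that all errors are at most $9u=r$, with total probability at least $1-\delta$. ∎

### C.4 Proof of Theorem 5

Let $\xi_j=\bar\theta_j-\theta^*$.

**(a)** Theorem 2 and (1) give $\mathbb E\max_i\|\theta_i^{eq}-\theta^*\|^2\le2000\kappa\rho\le\epsilon\delta$. Apply Markov's inequality.

**(b)** We first bound the effect of one label. Let $X$ have $m\ge k$ independent rows from $D$. Let $x$ be a specified row and put $w=(X^\top X)^{-1}x$. By Cauchy–Schwarz,
$$\|x\|^4\le(x^\top w)\,\|Xx\|^2\le\|x\|\,\|w\|\,\|Xx\|^2 .$$
Since $\mathbb E\|x\|^2=k$ and $\|x\|^2\le4k$, we have $\|x\|^2\ge k/2$ with probability at least $1/7$.

Given $x$, the other rows contribute $(m-1)\|x\|^2$ to $\|Xx\|^2$ in expectation. So with conditional probability at least $1/2$,
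$$\|Xx\|^2\le(4k+2m)\|x\|^2\le6m\|x\|^2 .$$
Hence $\|w\|\ge\sqrt k/(9m)$ with probability at least $1/14$.

Now put $c_j=10m_jr/(a_{jj}\sqrt k)$ and $p_j=\min\{\sigma^2/c_j^2,\,1/m_j\}$. Let agent $j$'s noise be independent of $x$, equal to $\pm c_j$ with probability $p_j/2$ each, and zero otherwise. This noise belongs to the model, and $\xi_j$ is symmetric.

Exactly one of her labels is noisy with probability $m_jp_j(1-p_j)^{m_j-1}\ge m_jp_j/e$. In that case $\xi_j=\pm c_jw$, where $w$ corresponds to the noisy row. Therefore
$$\mathbb P\big(a_{jj}\|\xi_j\|>r\big)\ge\frac{m_jp_j}{14e}.$$
By (4), $\sum_jm_jp_j\le80\delta<1$. So no $p_j$ equals $1/m_j$, and $\sum_jm_jp_j=\rho/(100\epsilon)$. This gives $\rho\le8000\epsilon\delta$. ∎

### C.5 Proof of Theorem 6

After rescaling, (2) and (3) say that a reliable allocation is feasible for the programs defining $Q$ and $H$. Together with $m_j\ge k$, this gives
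$$TSC_\delta\ge\max\Big\{\frac{\sigma^2kQ}{2^{11}\epsilon},\ \frac{\sigma^2\sqrt kH}{2^{14}\epsilon},\ nk\Big\}.$$
For the upper bound, let $m^Q$ and $m^H$ solve those programs. The allocation
$$m_j=2\kappa kB+\Big\lceil648\,\kappa B\,\frac{\sigma^2}{\epsilon}\big(km_j^Q+\sqrt k\,m_j^H\big)\Big\rceil$$
satisfies the hypotheses of Theorem 4.

For OLS, Cauchy–Schwarz gives $\tau^2\le(\sum_jm_j)(\sum_ja_{jj}^2/m_j)$. Theorem 5(b) then yields $\sum_jm_j\ge\sigma^2k\tau^2/(8000\epsilon\delta)$. The allocation in the statement satisfies Theorem 5(a). ∎

## D Missing proofs in Section 4

We first note that on every network
$$1\le Q\le H\le\tau\le\sqrt{nQ}.\tag{11}$$
The first inequality follows from $1=(\sum_ja_{ij})^2\le(\sum_jm_j)(\sum_ja_{ij}^2/m_j)$. The second follows from $a_{ij}\le a_{jj}$. The third holds because $m_j=a_{jj}$ is feasible for $H$. For the last, feasibility for $Q$ forces $m_j\ge a_{jj}^2$, so $\tau^2\le n\sum_ja_{jj}^2\le nQ$.

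**Proof of Theorem 7.** Here $W^{-1}$ is symmetric, so its columns sum to one. The identity $WW^{-1}=I$ reads
$$(1+\alpha d_i)\,a_{ij}=\mathbf 1\{i=j\}+\alpha\sum_{w\in N(i)}a_{wj}.\tag{12}$$
For $i=j$ the right side lies in $[1,1+\alpha]$. This gives the bounds on $a_{jj}$ and, with (11), the upper bounds on $H$ and $\tau$.

Summing the constraints of $H$ over $i$ gives $\sum_ja_{jj}/m_j\le n$. By Cauchy–Schwarz, $\sum_jm_j\ge\frac1n(\sum_j\sqrt{a_{jj}})^2$. ∎

**Proof of Theorem 8.** Implicit constants depend only on $k,\alpha,\gamma,\kappa$. As in Liu et al., the spectral decomposition of $W$ gives
$$\sum_ja_{ij}^2=(W^{-2})_{ii}\le\frac1n+\frac1{(\alpha\gamma d)^2}.\tag{13}$$
For $d\le\sqrt n$ this is $O(d^{-2})$. The uniform allocation and the bound $Q\ge\sum_ja_{jj}^2$ then give $Q=\Theta(n/d^2)$, which proves the claim about $TSC$. The lower bound on $TSC_\delta$ follows from Theorems 6 and 7.

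For the upper bound, take $C_0$ large enough that $B\le d$, with $B$ as in Theorem 4. Give every agent $m=2\lceil C_1\sigma^2/(d\epsilon)\rceil\ge2C_1d$ samples, where $C_1$ is a large constant. Put
$$R=\frac{r(1+\alpha d)}{8(1+\alpha)}=\Theta(dr),$$
so that $a_{jj}R\le r/8$.

Each agent splits half of her data into $B$ blocks and selects a pilot as in Theorem 4, with radius $R$. She runs OLS on the other half and reports the projection of that estimate onto the ball of radius $R$ around the pilot. If there is no pilot she reports $0$.

For large $C_1$, each block has at least $\kappa k$ samples and mean squared error $O(Bd\epsilon/C_1)\le R^2/64$. As in Appendix C.3, all pilots are within $3R/4$ of $\theta^*$ with probability at least $1-\delta/2$. Condition on such pilots.

Let $\xi_j$ be the OLS error on the second half, so that $\mathbb E\|\xi_j\|^2=O(d\epsilon/C_1)$. The reported error $Y_j$ is the projection of $\xi_j$ onto a ball that contains $\operatorname{Ball}(0,R/4)$ and lies in $\operatorname{Ball}(0,2R)$. Hence
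$$\|Y_j\|\le\min\{\|\xi_j\|,2R\},\qquad\|Y_j-\xi_j\|\le\|\xi_j\|\,\mathbf 1\{\|\xi_j\|>R/4\}\le\frac{4\|\xi_j\|^2}{R}.$$
It follows that $\|\mathbb EY_j\|=O(r/C_1)\le r/4$. Now write
$$\theta_i^{eq}-\theta^*=\sum_ja_{ij}\mathbb EY_j+a_{ii}(Y_i-\mathbb EY_i)+\sum_{j\ne i}a_{ij}(Y_j-\mathbb EY_j).$$
The first term has norm at most $r/4$, and the second at most $4a_{ii}R\le r/2$.

For $j\ne i$, equations (12) and (13) and Cauchy–Schwarz give
$$a_{ij}\le d^{-1/2}\Big(\sum_wa_{wj}^2\Big)^{1/2}=O(d^{-3/2}).$$
The summands of the third term thus have norm $O(r/\sqrt d)$. By (13), their second moments sum to $O(\epsilon/d)$. By Bernstein's inequality, this term exceeds $r/4$ with probability at most $2e^{-\Omega(\sqrt d)}$, which is at most $\delta/(2n)$ for large $C_0$. A union bound over $i$ completes the proof. ∎

**Proof of Lemma 9.** Here $\theta_j^{eq}=\bar\theta_j$ and $Q=H=n$, so $\Psi\le3n\sigma^2/\epsilon$. Use $\mathcal N(0,\sigma^2)$ noise and $\theta^*\in\{0,3r\}$. The two laws of agent $j$'s data have Kullback–Leibler divergence $\Delta_j=9m_j\epsilon/(2\sigma^2)$.

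By the Bretagnolle–Huber inequality, her two failure probabilities sum to at least $\frac12e^{-\Delta_j}$. Under either parameter the agents fail independently, so their failure probabilities sum to at most $-\ln(1-\delta)\le2\delta$. Thus $\sum_je^{-\Delta_j}\le8\delta$. By Jensen's inequality,
$$\sum_jm_j\ge\frac{2\sigma^2n}{9\epsilon}\ln\frac n{8\delta}.\qquad∎$$

**Proof of Corollary 10.** By (11), $H\le\sqrt n\,Q$. Hence
$$\Psi\le\big(1+\sqrt{n/k}\big)\Big(\frac{\sigma^2kQ}{\epsilon}+nk\Big),$$
and the upper bound follows from Theorem 6.

On a $\gamma$-expander of degree $\Theta(\sqrt n)$, (13) gives $Q=O(1)$ and Theorem 7 gives $H=\Omega(\sqrt n)$. For $\epsilon\le\sigma^2/n$ we obtain $TSC=O(\sigma^2k/\epsilon)$, while $TSC_\delta=\Omega(\sigma^2(k+\sqrt{kn})/\epsilon)$. ∎
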